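# Anchor Regression with Two Weak Proxies: How Many Samples Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Oberst, Thams, Peters and Sontag showed that two noisy proxies of an unobserved anchor identify the linear predictor that is optimal under bounded interventions. We determine how much data it takes to learn this predictor in Gaussian models with a $d$-dimensional anchor, $d_X<d$ covariates, and weak proxies of signal-to-variance ratio $\rho$. The plug-in version of their estimator can collapse to ordinary least squares with $o(d/\rho^2)$ samples. We prove that this sample size can be reduced by a factor of order $\log^2(ed/d_X)$, and no further. If the proxies are repeated measurements of the same quantity, the best possible factor is $\log^4(ed/d_X)$. Both statements follow from matching non-asymptotic bounds on the logarithm of the minimax excess loss. The upper bound is attained in polynomial time by a bootstrap with complex weights.

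## 1 Introduction

A robustness guarantee is useful only if the predictor that carries it can be learned from the available data. Anchor Regression (Rothenhäusler et al., 2021) minimizes the worst-case squared error under bounded interventions on an anchor $A$. When $A$ is unobserved, Oberst et al. (2021) recover the same objective from two proxies $W,Z$ by Cross-Proxy Anchor Regression (xPAR). Their identity is exact at the population level, however noisy the proxies are. What remains to be improved is its cost in samples.

**Conceptual example**: Let $A\in\mathbb R^d$ collect many environmental factors, of which only the first affects the scalars $X$ and $Y$:
$$
X=\tfrac12(A_1+\epsilon_X),\quad Y=\tfrac12(A_1+\epsilon_Y),\quad W=\sqrt\rho\,A+\sqrt{1-\rho}\,\epsilon',\quad Z=\sqrt\rho\,A+\sqrt{1-\rho}\,\epsilon''. \tag{1}
$$
Here $A$ and the noise terms are independent standard Gaussians, and the learner does not know which direction of $A$ matters. The xPAR penalty inverts $\mathbb E[ZW^\top]=\rho\,\mathrm{Id}$. The empirical version of this matrix has error about $\sqrt{d/n}$, which exceeds $\rho$ until $n\approx d/\rho^2$. However, we need only one regression coefficient, so fewer samples might suffice.

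Our contributions are the following.

- *Failure of the plug-in estimator* (Section 3.1). In example (1), empirical xPAR converges to ordinary least squares (OLS) whenever $d\ll n\ll d/\rho^2$.
- *A lower bound for every estimator* (Section 3.2). With weak proxies, $d/(\rho^2\log^2(ed/d_X))$ samples are necessary. For repeated measurements the bound is $d/(\rho^2\log^4(ed/d_X))$.
- *A matching estimator* (Section 4). One polynomial-time construction attains both bounds up to constants.

## 2 Preliminaries

### 2.1 Notation

We write $V=(X^\top,Y)^\top\in\mathbb R^p$, with $p=d_X+1$. Throughout, $1\le d_X<d$ and
$$\kappa:=ed/d_X .$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random matrix, $\|M\|_{L^j}=(\mathbb E\|M\|^j)^{1/j}$. Transposition never includes complex conjugation. The intervention strength $\lambda>0$ is fixed, and the positive constants $c,C$ depend on nothing else. Proofs are in the supplement.

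### 2.2 Linear structural causal model

We use the two-proxy model of Oberst et al. (2021, Assumptions 1, 3 and 4) in reduced form, with the anchor scaled to have identity covariance.

**Assumption 1** (Gaussian SCM with two proxies). We have
$$V=\Lambda A+\epsilon,\qquad W=\beta_W^\top A+\epsilon_W,\qquad Z=\beta_Z^\top A+\epsilon_Z,$$
where $A,W,Z\in\mathbb R^d$ and $\mathbb E[AA^\top]=\mathrm{Id}$. The vectors $A,\epsilon,\epsilon_W,\epsilon_Z$ are independent centered Gaussians.

**Assumption 2** (Scale and reliability). The covariances satisfy $\frac14\mathrm{Id}\preceq\Sigma_V\preceq\mathrm{Id}$ and $\Sigma_W,\Sigma_Z\preceq\mathrm{Id}$. Moreover, $\beta_W^\top\beta_W\succeq\rho\,\mathrm{Id}$ and $\beta_Z^\top\beta_Z\succeq\rho\,\mathrm{Id}$.

Thus each proxy has signal-to-variance ratio at least $\rho$ in every direction. Let $\mathcal M_1(\rho)$ be the class of these models. Let $\mathcal M_2(\rho)$ be the subclass of *repeated measurements*, in which $\beta_W=\beta_Z$.

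### 2.3 Worst-case loss and minimax risk

Put $K=\Lambda\Lambda^\top$ and $Q=\Sigma_V+\lambda K$. By Rothenhäusler et al. (2021, Theorem 1),
$$
\ell_{AR}(\gamma):=\sup_{\mathbb E[\nu\nu^\top]\preceq(1+\lambda)\mathrm{Id}}\mathbb E_{do(A:=\nu)}[(Y-\gamma^\top X)^2]=\begin{pmatrix}-\gamma\\1\end{pmatrix}^{\!\top}Q\begin{pmatrix}-\gamma\\1\end{pmatrix}.
$$
The minimizer is $\gamma^*=Q_{XX}^{-1}Q_{XY}$, and the excess loss of $\gamma$ is $(\gamma-\gamma^*)^\top Q_{XX}(\gamma-\gamma^*)$. Theorem 2 of Oberst et al. (2021) amounts to the identity
$$K=\mathbb E[VW^\top]\;\mathbb E[ZW^\top]^{-1}\;\mathbb E[ZV^\top].\tag{2}$$

**Definition 1** (Minimax risk). For $s\in\{1,2\}$, let
$$\mathcal R_s(n)=\inf_{\hat\gamma}\ \sup_{\mathcal M_s(\rho)}\ \mathbb E[\ell_{AR}(\hat\gamma)-\ell_{AR}(\gamma^*)],$$
where $\hat\gamma$ is any, possibly randomized, function of $n$ independent copies of $(V,W,Z)$.

## 3 Limits of learning from two proxies

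### 3.1 The plug-in estimator

Empirical xPAR replaces $\Sigma_V$ and each moment in (2) by its sample average.

**Proposition 1.** *In example (1), suppose that $d\to\infty$, $n/d\to\infty$ and $n\rho^2/d\to0$. Then empirical xPAR converges in probability to the OLS coefficient $1/2$, whose excess loss is $\lambda^2/(16(2+\lambda))$.*

### 3.2 Arbitrary estimators

The difficulty of the problem is governed by
$$
\Psi_s:=\frac{\rho^{1/s}\,\log\kappa}{\log\big(1+(d/n)^{1/(2s)}\big)} .
$$

**Theorem 1.** *There is an absolute constant $\rho_0>0$ such that, for $s\in\{1,2\}$, $\rho\le\rho_0$ and $n\le d/\rho^2$,*
$$\mathcal R_s(n)\ \ge\ c\,e^{-C\Psi_s}.$$

The proof plants a cycle of random directions in $\mathbb E[ZW^\top]$. The variables $X,Y$ touch one side of the cycle, and the hypotheses differ in one link on the opposite side, $k$ steps away. Information about that link shrinks by a constant factor at every step, so it is lost for $k$ of order $\log\kappa$. Its influence on the inverse matrix shrinks much more slowly. The decay length is the condition number of the cycle in general, and its square root when the matrix must be positive definite. This is the source of the exponent $1/s$.

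## 4 A matching estimator: Bootstrapping with complex weights

We first write (2) with a symmetric matrix. For $s=1$, set
$$
H_i=\begin{pmatrix}0&W_iZ_i^\top\\ Z_iW_i^\top&0\end{pmatrix},\qquad a=\begin{pmatrix}\mathbb E[WV^\top]\\0\end{pmatrix},\qquad b=\begin{pmatrix}0\\ \mathbb E[ZV^\top]\end{pmatrix}.
$$
For $s=2$, set $H_i=\frac12(W_iZ_i^\top+Z_iW_i^\top)$, $a=\mathbb E[WV^\top]$ and $b=\mathbb E[ZV^\top]$. In both cases $K=a^\top H^{-1}b$, where $H=\mathbb E H_i$.

Next we replace the inverse by a polynomial $q$. Let $j$ be the least odd integer with $j\ge2e\rho^{-1/s}$, and let $t=\lfloor c_1\Psi_s\rfloor$ for a small absolute constant $c_1$. Define
$$
\Phi(y)=\frac{2\sin(j\arcsin(y/2))}{jy},\qquad P(z)=\Phi(z^{1/s})^t,\qquad q(z)=\frac{1-P(z)}z .
$$
Since $\Phi$ is an even polynomial with $\Phi(0)=1$, both $P$ and $q$ are polynomials.

**Definition 2** (Complex-weighted xPAR). Split the sample into three parts of size $N=\lfloor n/3\rfloor$. Compute the sample averages $\hat a,\hat\Sigma_V$ on the first part and $\hat b$ on the second. On the third part, form
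$$
\tilde H=\frac1\Gamma\sum_{i=1}^N\xi_iH_i,\qquad \xi_i=2e^{\mathrm i\varphi_i}.
$$
Here the angles $\varphi_i$ have density $(1+\cos\varphi)/(2\pi)$ and $\Gamma\sim\mathrm{Gamma}(N+1,1)$, all independently. Let $\hat K$ be the average of $\hat a^\top q(\tilde H)\hat b$ over $d$ independent draws of $(\xi,\Gamma)$. Let $\hat Q$ be the real symmetric part of $\hat\Sigma_V+\lambda\hat K$. Return $\hat Q_{XX}^{-1}\hat Q_{XY}$ if $t\ge6$ and $\frac18\mathrm{Id}\preceq\hat Q\preceq(2+\lambda)\mathrm{Id}$, and return $0$ otherwise.

The weights satisfy $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^l=0$ for $l\ge2$. Every term of $\tilde H^l$ that uses an observation twice therefore has mean zero. There are $N!/(N-l)!$ other terms, and $\mathbb E\Gamma^{-l}=(N-l)!/N!$. Hence
$$\mathbb E\,q(\tilde H)=q(H)\qquad\text{whenever }\deg q\le N.\tag{3}$$

**Theorem 2.** *For $s\in\{1,2\}$ and $n\le d/\rho^2$, this estimator uses $\mathrm{poly}(n,d)$ arithmetic operations and has expected excess loss at most*
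$$C\,e^{-c\Psi_s}$$
*on $\mathcal M_s(\rho)$. For $n>d/\rho^2$, tuning it with $\lceil n\rho^2\rceil$ in place of $d$ gives the bound $C(d_X/(n\rho^2))^c$.*

Let $n_s^*(\varepsilon)$ be the least $n$ with $\mathcal R_s(n)\le\varepsilon$.

**Corollary 1** (Weak proxies). *There is $\varepsilon_0>0$, depending only on $\lambda$, such that if $\varepsilon\le\varepsilon_0$ and $\rho\le\min\{\rho_0,\log^{-s}\kappa\}$, then*
$$
\frac{d}{\rho^2\log^{2s}(ed/d_X)}\ \le\ n_s^*(\varepsilon)\ \le\ C_{\lambda,\varepsilon}\,\frac{d}{\rho^2\log^{2s}(ed/d_X)} .
$$

In particular, the order $d/\rho^2$ cannot be improved when $d_X$ is comparable to $d$. The theorems also cover stronger proxies. For fixed $\rho\le\rho_0$ and $\varepsilon\le\varepsilon_0$, they give $n_s^*(\varepsilon)=d\,\kappa^{-\Theta(\rho^{1/s})}$ as $\kappa\to\infty$. At this sample size the empirical cross-moment of the proxies is singular.

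## 5 Discussion and related work

The guarantees of Oberst et al. (2021) concern population objectives. So do the lower bounds of Kostin et al. (2025), who study worst-case losses that are only partially identified. In our setting the loss is identified and the obstruction is statistical. We know of no earlier minimax bounds for this two-proxy problem. Lower bounds in related instrumental variable models are given by Mikusheva and Sun (2022), for one endogenous regressor, and by Meza and Singh (2025), for noisy factor models.

The closest methods come from regression with an unknown design covariance. Kong and Valiant (2018) estimate explained variance by approximating the inverse with a polynomial and estimating its monomials without bias. We take that strategy from them. Their bound for degree $k$ contains a factor $k^{O(k)}$, which would erase the gains in Corollary 1. Chen et al. (2024) discuss the same approach in the proportional regime, and Lu (2026) obtains polynomial minimax rates there for a scalar functional. Our problem differs in three ways. The matrix may be indefinite, its spectrum may lie far below the sampling noise, and the target is a vector of growing dimension. The last difference produces the ratio $d/d_X$.

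Several other ideas are borrowed. Removing bias by complex-valued simulation appears in the measurement error literature (Novick and Stefanski, 2002). Chains are classical hard instances for linear systems (Nemirovski and Yudin, 1983), and the gap between definite and indefinite matrices is familiar in that setting (see Dereziński et al., 2026). Lemma 2 replaces a score by a variable of smaller norm with the same conditional expectation. This is in the spirit of the certificates of Sohn and Wein (2025), although our bound applies to all estimators.

We do not determine the constants in the exponent, or their dependence on $\lambda$. The lower bound extends to every larger model class, but the upper bound uses Gaussianity and knowledge of $\rho$. We have not tested the estimator numerically.

# Supplementary Materials

Section A collects auxiliary results. Sections B and C prove Theorems 1 and 2. Section D proves Corollary 1 and Proposition 1.

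## A Auxiliary results

We use four standard facts. Below, $l\ge2$.

**(F1)** An $m\times m'$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G\|>\sqrt m+\sqrt{m'}+u)\le e^{-u^2/2}$. Hence $\|G\|_{L^l}\le C\sqrt{m+m'+l}$ (Vershynin, 2018).

**(F2)** Let $M_1,\dots,M_N$ be i.i.d. real or complex matrices with at most $m$ rows and columns. Suppose $x^\top M_1y$ has sub-exponential norm $O(1)$ for all unit $x,y$. Bernstein's inequality and a net argument (Vershynin, 2018) give
$$\Big\|\frac1N\sum_iM_i-\mathbb EM_1\Big\|_{L^l}\le C\Big(\sqrt{\tfrac{m+l}N}+\tfrac{m+l}N\Big).$$

**(F3)** A polynomial $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^l}\le C\sqrt l\,\|\nabla f\|_{L^l}$ (Pisier, 1986).

**(F4)** Let $\mathbb P_\omega$, $\omega\in\{\pm1\}^{d_X}$, be laws that are within total variation distance $1/2$ whenever the indices differ in one coordinate. Then $\max_\omega\mathbb E_\omega|\hat\gamma-h\omega/\sqrt{d_X}|^2\ge h^2/4$ for every estimator $\hat\gamma$ and real $h$ (Assouad's lemma; Tsybakov, 2009).

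The first lemma shows that the distributions in our lower bound come from valid causal models.

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let $S\in\mathbb R^{d\times d}$ be symmetric with singular values in $[\eta/2,c_0]$. Let $a\in\mathbb R^{d\times p}$ satisfy $\|a\|^2\le2\eta$ and $F:=a^\top S^{-1}a\succeq\frac1{40}\mathrm{Id}$. For independent standard Gaussians $V,w,g$, put*
$$W=aV+\tfrac12w,\qquad Z=aV+2Sw+\tfrac12g.\tag{4}$$
*Then $(V,W,Z)$ has the law of a model in $\mathcal M_1(c_0\eta)$ with $K=F(\mathrm{Id}+F)^{-1}$. If $S\succ0$, the model lies in $\mathcal M_2(c_0\eta)$.*

*Proof.* Let $\alpha_W=|S|^{-1/2}a$ and $\alpha_Z=\mathrm{sgn}(S)\alpha_W$. Both have norm at most $2$, and $\alpha_W^\top\alpha_Z=F$. Let $\Pi$ be the orthogonal projection onto the range of $\alpha_Z$, and consider the block BFGS matrix
$$\Theta=\alpha_WF^{-1}\alpha_W^\top+\mathrm{Id}-\Pi .$$
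Then $\Theta\alpha_Z=\alpha_W$. Multiplying out shows that $\Theta^{-1}=\alpha_ZF^{-1}\alpha_Z^\top+MM^\top$, where $M=\mathrm{Id}-\alpha_ZF^{-1}\alpha_W^\top$. So $\Theta\succ0$, and $\|\Theta\|$ and $\|\Theta^{-1}\|$ are bounded by an absolute constant. Define
$$B_W=|S|^{1/2}\Theta^{1/2},\qquad B_Z=\mathrm{sgn}(S)|S|^{1/2}\Theta^{-1/2},\qquad\alpha=\Theta^{1/2}\alpha_Z .$$
These satisfy $B_ZB_W^\top=S$, $B_W\alpha=B_Z\alpha=a$ and $\alpha^\top\alpha=F$.

Let $A=\alpha V+A'$, with $A'$ an independent standard Gaussian. Let $W=B_WA+\epsilon_W$ and $Z=B_ZA+\epsilon_Z$, where the independent noise terms have covariances
$$\tfrac14\mathrm{Id}-B_WB_W^\top\qquad\text{and}\qquad\tfrac14\mathrm{Id}+4S^2-B_ZB_Z^\top .$$
These are positive definite for small $c_0$. The conditional law of $(W,Z)$ given $V$ agrees with (4), and $\Sigma_W,\Sigma_Z\preceq\mathrm{Id}$.

By Gaussianity, $V-\mathbb E[V\mid A]$ is independent of $A$. Thus Assumption 1 holds after whitening $A$, with $K=\alpha^\top(\mathrm{Id}+\alpha\alpha^\top)^{-1}\alpha=F(\mathrm{Id}+F)^{-1}$. Also $\beta_W^\top\beta_W=B_W(\mathrm{Id}+\alpha\alpha^\top)B_W^\top\succeq c_0\eta\,\mathrm{Id}$ for small $c_0$, and likewise for $Z$. If $S\succ0$, then $\Theta=\mathrm{Id}$ and $B_W=B_Z$. ∎

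The second lemma shows that a change far from the revealed directions cannot be detected.

**Lemma 2.** *Let $\sigma=\max\{1,\sqrt{n/d}\}$, $k\ge2$ and $8(k+1)\le\min\{n,d\}$. Let $\mathbf w,\mathbf g\in\mathbb R^{d\times n}$ and $\mathbf x\in\mathbb R^{d\times m}$ be independent standard Gaussian matrices, and let $\mathcal V\subset\{1,\dots,m\}$. Let $J=J_\tau$, $\tau\in[-1,1]$, be a smooth path of symmetric $m\times m$ matrices such that*

1. *$\|J\|\le\vartheta/\sigma$, $\|\dot J\|\le\vartheta/(\sigma\sqrt{d_X})$ and $\operatorname{rank}\dot J\le4$;*
2. *the rows of $J^l\dot J$ indexed by $\mathcal V$ vanish for $0\le l<k$.*

*Suppose we observe $\mathbf w$, the columns $\mathbf x_{\mathcal V}$, and $\mathbf y=\frac1d\mathbf xJ_\tau\mathbf x^\top\mathbf w+\mathbf g$. Then, for an absolute $C$, the total variation distance between $\tau=1$ and $\tau=-1$ is at most*
$$e^{-d/2}+\sqrt{d/d_X}\,(C\vartheta)^{k+1}\min\{1,n/d\}^{k/12}+\sum_{l=1}^{k+1}(C\vartheta)^l .$$

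*Proof.* Fix $\mathbf w$ with $\|\mathbf w\|\le3\sigma\sqrt d$. By (F1), this excludes an event of probability at most $e^{-d/2}$.

**Wick products.** For a polynomial $f$ in independent standard Gaussians $z_i$, let $[\![f]\!]$ be obtained by replacing each monomial $\prod z_i^{m_i}$ by the product of monic Hermite polynomials $\prod\mathrm{He}_{m_i}(z_i)$. For smooth $\psi$ whose derivatives grow polynomially, the Hermite relations give
$$
\mathbb E\big(\psi\,[\![z_if]\!]\big)=\mathbb E\big(\partial_i\psi\,[\![f]\!]\big),\qquad z_i[\![f]\!]=[\![z_if+\partial_if]\!],\qquad\mathbb E[\![f]\!]^2=\mathbb E|f(z^{\mathbb C})|^2.\tag{5}
$$
Here $z^{\mathbb C}$ has independent standard complex Gaussian entries. The last identity holds because distinct monomials are orthogonal on both sides, with squared norm $\prod m_i!$. We apply (5) to all entries of $x=\mathrm{vec}(\mathbf x)$ and $\mathbf g$.

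**Rewriting the score.** Put $G=(\mathbf g\mathbf w^\top+\mathbf w\mathbf g^\top)/d$ and $B=J\otimes G$. Write $B=\sum_eg_eB_e$, where $e$ runs over the entries of $\mathbf g$. Each $B_e$ is symmetric, and $y_e=\frac12x^\top B_ex+g_e$.

Let $\phi=\phi(\mathbf y,\mathbf x_{\mathcal V})$ be smooth and compactly supported, with $|\phi|\le1$. Integration by parts in $\mathbf g$ gives
$$2\,\tfrac{d}{d\tau}\mathbb E\phi=\mathbb E\big(\phi\,x^\top\dot Bx\big)=\mathbb E\big(\phi\,[\![x^\top\dot Bx+\operatorname{tr}\dot B]\!]\big).$$
If $x_i$ is an unrevealed entry, then $\partial_{x_i}\phi=\sum_e(B_ex)_i\,\partial_{g_e}\phi$. Using the first rule in (5) twice and then the second,
$$
\mathbb E\big(\phi\,[\![x_if]\!]\big)=\sum_e\mathbb E\big(\phi\,(B_ex)_i[\![g_ef]\!]\big)=\sum_{i'}\mathbb E\big(\phi\,[\![B_{ii'}(x_{i'}f+\partial_{x_{i'}}f)]\!]\big).
$$
Let $M$ be a matrix of polynomials in $\mathbf g$ whose revealed rows vanish. Take $f=(Mx)_i$ and sum over $i$ to get
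$$\mathbb E\big(\phi\,[\![x^\top Mx]\!]\big)=\mathbb E\big(\phi\,[\![x^\top BMx+\operatorname{tr}(BM)]\!]\big).$$
By condition 2, this applies to $M=B^l\dot B=J^l\dot J\otimes G^{l+1}$ for every $l<k$. Therefore
$$2\,\tfrac d{d\tau}\mathbb E\phi=\mathbb E\big(\phi\,[\![x^\top B^k\dot Bx]\!]\big)+\sum_{l=0}^k\mathbb E\big(\phi\,[\![\operatorname{tr}(B^l\dot B)]\!]\big).$$
A standard complex Gaussian vector satisfies $\mathbb E|x^\top Mx|^2\le2\|M\|_F^2$. Cauchy–Schwarz and the last rule in (5) now give
$$
2\Big|\tfrac d{d\tau}\mathbb E\phi\Big|\le\sqrt{2d}\,\|J^k\dot J\|_F\,\|G^{k+1}\|_{L^2}+\sum_{l=0}^k|\operatorname{tr}(J^l\dot J)|\;\|\operatorname{tr}G^{l+1}\|_{L^2},\tag{6}
$$
where from now on $\mathbf g$ is a *complex* Gaussian matrix.

**Bounding the norms.** All moments below have order at most $8(k+1)\le\min\{n,d\}$. Since $\operatorname{rank}\mathbf w\le d$, (F1) bounds these $L^l$ norms of $G$ by $C\sigma$.

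The variable $\operatorname{tr}G^l$ has mean zero by circular symmetry. Its gradient in $\mathbf g$ has norm at most $Cl\|G\|^{l-1}\|\mathbf w\|/\sqrt d$. So (F3) gives $\|\operatorname{tr}G^l\|_{L^2}\le(C\sigma)^l$.

Suppose that $n\le d$. The matrix $d^3G^3$ is a sum of eight terms $u_1(v_1^\top u_2)(v_2^\top u_3)v_3^\top$ with $\{u_i,v_i\}=\{\mathbf g,\mathbf w\}$. In each term, at least one bracket is $\mathbf w^\top\mathbf g$, its transpose, or $\mathbf g^\top\mathbf g$. These have norm $O(\sqrt{nd})$ by (F1) and (F2), because $\mathbb E\,\mathbf g^\top\mathbf g=0$ for complex $\mathbf g$. The other four factors have norm $O(\sqrt d)$ each. So $G^3$ has norm $O(\sqrt{n/d})$.

Since $\lfloor(k+1)/3\rfloor\ge k/6$, Hölder's inequality yields, for all $n$,
$$\|G^{k+1}\|_{L^2}\le(C\sigma)^{k+1}\min\{1,n/d\}^{k/12}.$$
By condition 1, both $\|J^l\dot J\|_F$ and $|\operatorname{tr}(J^l\dot J)|$ are at most $4(\vartheta/\sigma)^{l+1}/\sqrt{d_X}$. Insert these bounds in (6), integrate over $\tau$, and take the supremum over $\phi$. ∎

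## B Proof of Theorem 1

**Step 1: The hypotheses.** For $\omega\in[-1,1]^{d_X}$, let $v_\omega=(\omega^\top/\sqrt{d_X},1)^\top/\sqrt2$ and $E_\omega=v_\omega v_\omega^\top$. When $\omega$ is a sign vector, $E_\omega$ is a projection. Suppose a model from Lemma 1 has
$$F=f_0(\mathrm{Id}-E_\omega)+f_1E_\omega,\qquad f_0,f_1\in(0,1].\tag{7}$$
Then $Q=q_0(\mathrm{Id}-E_\omega)+q_1E_\omega$ with $q_i=1+\lambda f_i/(1+f_i)$. Hence
$$\gamma^*=\frac{h\,\omega}{\sqrt{d_X}},\qquad h=\frac{q_1-q_0}{q_1+q_0},\qquad|h|\ge c|f_1-f_0|.\tag{8}$$
In every model from Lemma 1 we have $Q\succeq\mathrm{Id}$, so the excess loss is at least $|\hat\gamma-\gamma^*|^2$.

**Step 2: A parametric bound.** Fix an isometry $U_0\in\mathbb R^{d\times p}$. For $\varepsilon\le1$, take $\eta=\rho/c_0$, $a=\sqrt\eta\,U_0$ and $S=\eta(\mathrm{Id}+\varepsilon U_0E_\omega U_0^\top)$. If $\rho_0$ is small, Lemma 1 gives models in $\mathcal M_2(\rho)$ with $f_0=1$ and $f_1=1/(1+\varepsilon)$.

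By (4), neighboring hypotheses have Kullback–Leibler divergence
$$8n\|S-S'\|_F^2\le Cn\rho^2\varepsilon^2/d_X\le C\kappa\varepsilon^2 .$$
Take $\varepsilon=c/\sqrt\kappa$. Pinsker's inequality and (F4) give $\mathcal R_s(n)\ge c/\kappa$.

This proves the theorem if $\kappa$ is bounded or $\Psi_s\ge c_3\log\kappa$, for any fixed $c_3>0$. Moreover, $\mathcal R_s$ is nonincreasing in $n$, and $\Psi_s\le C$ at $n=\lceil d/\sqrt\kappa\rceil$. So we may assume that
$$\kappa\text{ is large},\qquad n\ge d/\sqrt\kappa,\qquad\Psi_s\le c_3\log\kappa .$$

**Step 3: The cycle.** With $\sigma$ as in Lemma 2 and a small absolute constant $c_2$, set
$$
\theta=\frac{c_2}\sigma,\qquad k=\Big\lceil\frac{6\log\kappa}{\log(2+d/n)}\Big\rceil,\qquad\mu=\max\Big\{\frac1k,\Big(\frac\rho{c_0\theta}\Big)^{1/s}\Big\},\qquad\eta=\theta\mu^s .
$$
Then $c_0\eta\ge\rho$ and $6\le k\le C\log\kappa$. Since $\min\{n,d\}\ge\sqrt\kappa/e$, we also have $8(k+1)\le\min\{n,d\}$.

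If $n\le d$, then $\sigma=1$ and $\log(2+d/n)\ge\log(1+(d/n)^{1/(2s)})$. If $n>d$, then $(\rho\sigma)^{1/s}\le\Psi_s/\log\kappa\le c_3$. In both cases, for small $\rho_0$ and $c_3$,
$$\mu\le\tfrac12,\qquad1\le\mu k\le1+C\Psi_s.\tag{9}$$

Let $L_1$ be the cyclic shift on $\mathbb R^{3k}$, which sends $e_i$ to $e_{i+1}$. Let $L_0=L_1-e_1e_{3k}^\top$ be the same shift with one link removed. Let $u$ be the nonnegative unit vector that is constant on $\{k+1,\dots,2k\}$ and zero elsewhere. Put $D_i=\mathrm{Id}-(1-\mu)L_i$ and
$$f_i=\mu\,u^\top D_i^{-1}u\quad(s=1),\qquad f_i=\mu^2|D_i^{-1}u|^2\quad(s=2).$$
The singular values of $D_i$ lie in $[\mu,2]$, so $f_i\le1$. Since $u^\top L_0^lu\ge\frac12$ for $l\le k/2$, the Neumann series gives $\mu\,u^\top D_0^{-1}u\ge\frac12(1-e^{-1/2})$. With Cauchy–Schwarz, this gives $f_0\ge1/30$ for both values of $s$.

Since $L_1^{3k}=\mathrm{Id}$ and $L_0^{3k}=0$, we have, entrywise,
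$$D_1^{-1}=\frac{\sum_{l<3k}(1-\mu)^lL_1^l}{1-(1-\mu)^{3k}}\ \ge\ \frac{D_0^{-1}}{1-(1-\mu)^{3k}}\ \ge0 .$$
Consequently $f_1-f_0\ge(1-\mu)^{3k}/30\ge e^{-6\mu k}/30$. By (8) and (9), for small $c_3$,
$$h\ge ce^{-C\Psi_s}\ge c\kappa^{-1/4}.\tag{10}$$

Now let $D=D_0\otimes(\mathrm{Id}-E_\omega)+D_1\otimes E_\omega$, and define
$$
T=\begin{pmatrix}0&D\\D^\top&0\end{pmatrix},\quad\mathbf u=\frac1{\sqrt2}\begin{pmatrix}u\otimes\mathrm{Id}\\u\otimes\mathrm{Id}\end{pmatrix}\quad(s=1);\qquad T=DD^\top,\quad\mathbf u=u\otimes\mathrm{Id}\quad(s=2).
$$
For a sign vector $\omega$, the singular values of $T$ lie in $[\mu^s,4]$, and $\mu^s\mathbf u^\top T^{-1}\mathbf u$ equals (7).

**Step 4: Hiding the cycle.** Let $m\le6kp$ be the dimension of $T$. Draw a standard Gaussian $\mathbf x\in\mathbb R^{d\times m}$, put $U=\mathbf x/\sqrt d$, and generate the data from (4) with
$$S=\theta\,\mathrm{Id}+\theta\,U(T-\mathrm{Id})U^\top,\qquad a=\sqrt\eta\,U\mathbf u .$$
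By (F2), the event $\mathcal G=\{\|U^\top U-\mathrm{Id}\|\le C\sqrt{k/\kappa}\}$ has probability at least $0.9$. On $\mathcal G$, the matrix $U$ is within $C\sqrt{k/\kappa}$ of an isometry.

If $U$ were that isometry, $S$ would have singular values in $[\eta,4\theta]$ and $F$ would equal (7). The actual $S$ differs by at most $C\theta\sqrt{k/\kappa}\le C\eta\kappa^{-1/3}$, because $\theta/\eta\le k^2$. The actual $a$ differs by at most $C\sqrt\eta\,\kappa^{-1/3}$. So $F$ is within $C\kappa^{-1/3}$ of (7).

For small $c_2$ and large $\kappa$, Lemma 1 therefore gives a model in $\mathcal M_s(\rho)$ on $\mathcal G$. Since $\gamma^*$ is a Lipschitz function of $F$, (10) gives
$$|\gamma^*-h\omega/\sqrt{d_X}|\le C\kappa^{-1/3}\le h/4.\tag{11}$$

**Step 5: Indistinguishability.** Each coordinate of $T$ has a position in $\{1,\dots,3k\}$. Let $\mathcal V$ consist of those at positions $k+1,\dots,2k$, and let $J=4\theta(T-\mathrm{Id})$. Then $a$ is a function of $\mathbf x_{\mathcal V}$. With observations as columns,
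$$\mathbf W=a\mathbf V+\tfrac12\mathbf w,\qquad\mathbf Z=a\mathbf V+2\theta\mathbf w+\tfrac12\mathbf y .$$
So the sample can be simulated from the observations in Lemma 2.

Let one coordinate of $\omega$ run over $[-1,1]$. Then $\dot D=-(1-\mu)e_1e_{3k}^\top\otimes\dot E_\omega$ has rank at most $2$ and norm at most $\sqrt{2/d_X}$. This gives condition 1 with $\vartheta=Cc_2$. The nonzero rows of $\dot J$ lie at positions $1$ and $3k$, and $J$ links only equal or cyclically adjacent positions. This gives condition 2.

Choose $c_2$ so that $C\vartheta\le1/100$ in Lemma 2. The middle term of its bound is then at most $\frac1{100}\sqrt\kappa\,(2+d/n)^{-k/12}\le\frac1{100}$. So neighboring mixtures are within $0.1$ in total variation, and within $0.3$ after conditioning on $\mathcal G$. By (F4), (11) and the triangle inequality in $L^2$, we get $\mathcal R_s(n)\ge h^2/16$. The theorem follows from (10). ∎

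## C Proof of Theorem 2

**Step 1: Reductions.** Let $n\le d/\rho^2$, so that $\Psi_s\le2\log\kappa$. The excess loss of the estimator is always at most $C$, so we may assume that $\Psi_s$ exceeds a large constant. Then $t\ge6$, $\kappa$ is large, and
$$d/n\le\kappa^{1/8},\qquad\rho\ge\frac{\min\{1,\sqrt{d/n}\}}{4\log^2\kappa}.\tag{12}$$
Indeed, if the first inequality fails then $\Psi_s\le32$. The second follows from $\Psi_s\ge1$ and $\log(1+y)\ge\frac12\min\{1,y\}$.

Let $r=C_1(\sqrt{d/N}+d/N)$ for a large absolute constant $C_1$, and let $r_m=r(1+m/\kappa)$. Note that $r\ge\rho$. We have $j\le8\rho^{-1/s}$ and $\log(1+2r^{1/s})\le C\log(1+(d/n)^{1/(2s)})$. For small $c_1$, these bounds and (12) give
$$(1+2r^{1/s})^{jt}\le\kappa^{1/4},\qquad8p\,jt\le N.\tag{13}$$
In particular $\deg q\le jt\le N$, which gives (3) and the claim on running time.

The map $Q\mapsto Q_{XX}^{-1}Q_{XY}$ is Lipschitz on the set accepted in Definition 2. Outside that set, $\|\hat Q-Q\|\ge1/8$. So the excess loss is at most $C\|\hat Q-Q\|^2$. By (F2) and (12), $\|\hat\Sigma_V-\Sigma_V\|_{L^2}\le C\kappa^{-1/4}$. It therefore suffices to prove
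$$\|\hat K-K\|_{L^2}\le e^{-t}+C\kappa^{-1/4}.\tag{14}$$

**Step 2: The polynomial.** Let $\mathcal I=[-1,1]$ if $s=1$, and $\mathcal I=[0,1]$ if $s=2$. The eigenvalues of $H$ lie in $\mathcal I$ and have modulus at least $\rho$. On $[-2,2]$ we have $|\Phi(y)|\le\min\{1,\rho^{1/s}/(e|y|)\}$. Hence
$$\|HP(H)\|\le\rho e^{-t},\qquad\|q(H)\|\le2/\rho.\tag{15}$$

Also, $y^{3s}\Phi(y)^t$ has degree at most $jt$ and is bounded by $\rho^3$ on $[-2,2]$. Consider the ellipse with foci $\pm2$ and minor semi-axis $2u$. By convexity it encloses the $u$-neighborhood of $[-1,1]$. Bernstein's bound for polynomials on ellipses shows that inside it
$$|y^{3s}\Phi(y)^t|\le\rho^3\big(u+\sqrt{1+u^2}\big)^{jt}\le\rho^3(1+2u)^{jt}.$$
If $z$ is within $r_m$ of $\mathcal I$, then some $s$-th root of $z$ is within $r_m^{1/s}$ of $[-1,1]$. By (13) and Bernoulli's inequality, such $z$ satisfy
$$|z^3P(z)|\le\rho^3\kappa^{(1+m/\kappa)/4}\le\rho^3\,2^m\kappa^{1/4}.\tag{16}$$

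**Step 3: Bias and the errors in $\hat a,\hat b$.** The nonzero blocks of $H^{-1}a$ and $H^{-1}b$ are $\beta_Z^{-1}\Lambda^\top$ and $\beta_W^{-1}\Lambda^\top$. Both have norm at most $\rho^{-1/2}$. By (15),
$$\|a^\top q(H)b-K\|=\|(H^{-1}a)^\top HP(H)(H^{-1}b)\|\le e^{-t}.$$

By (F2), $\|\hat a-a\|_{L^2}\le r$. For a fixed matrix $M$ with $p$ columns, (F2) also gives $\|(\hat a-a)^\top M\|_{L^2}\le C\sqrt{p/N}\,\|M\|$. The same bounds hold for $\hat b$, which is independent of $\hat a$. Using $\|a\|,\|b\|\le1$, (15) and (12),
$$\|\hat a^\top q(H)\hat b-a^\top q(H)b\|_{L^2}\le C\sqrt{\frac pN}\,\frac{1+r}\rho\le C\kappa^{-5/16}\log^2\kappa\le C\kappa^{-1/4}.$$

**Step 4: Expansion around $H$.** Put $\Delta=\tilde H-H$ and $R=(z\,\mathrm{Id}-H)^{-1}$. Let $\mathcal C_m$ be the boundary of the $r_m$-neighborhood of $\mathcal I$. Cauchy's formula and the resolvent expansion give
$$
q(\tilde H)-q(H)=-\sum_{m=1}^{jt}\frac1{2\pi\mathrm i}\oint_{\mathcal C_m}\frac{P(z)}z\,R\,\Delta_m(z)\,R\,dz,\qquad\Delta_m(z)=(\Delta R)^{m-1}\Delta.\tag{17}
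$$
The term $1/z$ of $q(z)$ contributes nothing, as one sees by enlarging the contour.

On $\mathcal C_m$ we have $\|R\|\le1/r_m$, $|z|\ge r_m$ and $\|RH\|=\|zR-\mathrm{Id}\|\le2|z|/r_m$. Therefore
$$\|R\hat a\|_{L^2},\ \|R\hat b\|_{L^2}\le\frac{3|z|}{r_m\sqrt\rho},\qquad\oint_{\mathcal C_m}\frac{|dz|}{|z|^2}\le\frac{4\pi}{r_m}.\tag{18}$$

Write $\Delta=\frac N\Gamma\big(\frac1N\sum_i\xi_iH_i-H\big)+\frac N\Gamma\big(1-\frac\Gamma N\big)H$. For integers $l\le N/2$ we have $\|N/\Gamma\|_{L^l}\le2$ and $\|1-\Gamma/N\|_{L^l}\le C\sqrt{l/N}$. With (F2), (13) and $C_1$ large, this gives
$$\|\Delta\|_{L^{2pm}}\le r_m/8\qquad(m\le jt).\tag{19}$$

**Step 5: Fluctuations.** Let $\mathbb E_*$ average over $(\xi,\Gamma)$ only. We claim that, for $z\in\mathcal C_m$ and fixed complex matrices $M,M'$ with $p$ columns,
$$\|M^\top(\mathbb E_*\Delta_m-\mathbb E\Delta_m)M'\|_{L^2}\le C\kappa^{-1/2}\,4^{-m}r_m\|M\|\|M'\|.\tag{20}$$

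The proxies in the third part of the sample are a bounded linear image of an $N\times2d$ standard Gaussian matrix $\mathbf G$. For fixed weights and unit vectors $x,y$, the gradient of $x^\top\tilde Hy$ in $\mathbf G$ has norm at most $C\|\mathbf G\|/\Gamma$. By the product rule, the gradient of $x^\top\Delta_my$ has norm at most
$$Cm\,(\|\Delta\|/r_m)^{m-1}\,\|\mathbf G\|/\Gamma .$$
By (F1), $\|\mathbf G/\Gamma\|_{L^{2p}}\le Cr/\sqrt d$. Then (F3), Jensen's inequality, Hölder's inequality and (19) give
$$\|x^\top(\mathbb E_*\Delta_m-\mathbb E\Delta_m)y\|_{L^p}\le C\sqrt{p/d}\;m\,8^{-m}r .$$
The norm of a complex $p\times p$ matrix is at most twice the maximum of its bilinear form over $9^{4p}$ fixed pairs of unit vectors. In $L^p$ this maximum costs a factor $9^4$. This proves (20).

Now apply (20) conditionally on the first two parts of the sample, with $M=R\hat a$ and $M'=R\hat b$. By (3) and (16)–(18),
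$$
\begin{aligned}
\|\hat a^\top(\mathbb E_*q(\tilde H)-q(H))\hat b\|_{L^2}
&\le C\sum_m\oint_{\mathcal C_m}\frac{\rho^32^m\kappa^{1/4}}{|z|^4}\cdot\frac{|z|^2}{r_m^2\rho}\cdot\frac{r_m}{4^m\sqrt\kappa}\,|dz|\\
&\le C\kappa^{-1/4}\sum_m2^{-m}\frac{\rho^2}{r_m^2}\ \le\ C\kappa^{-1/4}.
\end{aligned}
$$

Finally, (19) gives $\|\Delta_m\|_{L^2}\le8^{-m}r_m$. The same computation without the factor $\kappa^{-1/2}$ shows that $\|\hat a^\top(q(\tilde H)-q(H))\hat b\|_{L^2}\le C\kappa^{1/4}$. So replacing $\mathbb E_*$ by an average of $d$ draws adds a root mean square Frobenius error of at most $C\kappa^{1/4}\sqrt{p/d}\le C\kappa^{-1/4}$. This proves (14).

The proof used only that the anchor has dimension *at most* $d$. If $n>d/\rho^2$, replace $d$ by $d'=\lceil n\rho^2\rceil$. Then $\Psi_s\ge\frac12\log(ed'/d_X)$, which gives the second claim. ∎

## D Proofs of additional results

**Proof of Corollary 1.** Let $y=\rho^{1/s}\log\kappa\le1$ and write $n=ud/y^{2s}$. Then $\Psi_s=y/\log(1+u^{-1/(2s)}y)$.

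If $u\le1$, then $n\le d/\rho^2$ and $\Psi_s\le2$, so Theorem 1 bounds the risk below by a constant. For every $u$ we have $\Psi_s\ge u^{1/(2s)}$ and $n\rho^2/d_X=u\kappa/(e\log^{2s}\kappa)\ge cu$. So whichever part of Theorem 2 applies gives risk at most $\varepsilon$ once $u\ge C_{\lambda,\varepsilon}$. ∎

**Proof of Proposition 1.** We write $\asymp_P$ when a ratio and its reciprocal are bounded in probability. For a standard Gaussian vector $g$, we have $|Mg|\asymp_P\|M\|_F$ uniformly in $M$.

*An inverse moment.* Let $G$ be a $(d-1)\times(d-1)$ standard Gaussian matrix, and let $M$ be fixed with $\|M\|^2\le d/8$. We claim that, uniformly in $M$,
$$\|(M+G)^{-1}\|_F\asymp_P\sqrt d.\tag{21}$$

Let $v=(v_0,\sqrt{1-v_0^2}\,\omega)$ be a unit null vector of $B=[\,g,\ M+G\,]$, with a random sign. By the Kac–Rice formula (Azaïs and Wschebor, 2009), its density on the sphere is proportional to
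$$e^{-(1-v_0^2)|M\omega|^2/2}\ \mathbb E\big|\det(B|_{v^\perp})\big| .$$
Use the basis of $v^\perp$ formed by $(-\sqrt{1-v_0^2},v_0\omega)$ and an orthonormal basis of $\{0\}\times\omega^\perp$. The first vector is mapped to $\mathcal N(v_0M\omega,\mathrm{Id})$. The images of the others are independent of it, and their law does not depend on $v_0$.

For a scalar standard Gaussian $\zeta$, we have $1\le\mathbb E|u+\zeta|/\mathbb E|\zeta|\le e^{u^2/2}$. Hence the density of $v$ is a function of $\omega$ times a factor in $[1,e^{\|M\|^2v_0^2}]$. Under the uniform law, $v_0$ and $\omega$ are independent. So for large $d$, the density of $v_0$ is at most
$$C\sqrt d\,(1-v_0^2)^{(d-3)/2}e^{dv_0^2/8}\le C\sqrt d\,e^{-dv_0^2/4}.$$
Thus $|v_0|\asymp_Pd^{-1/2}$. Since $|(M+G)^{-1}g|=\sqrt{1-v_0^2}/|v_0|$, (21) follows.

*The estimator.* Here data matrices have observations as rows. The plug-in version of (2) is $\mathbf V^\top\Pi\mathbf V/n$, with $\Pi=\mathbf W(\mathbf Z^\top\mathbf W)^{-1}\mathbf Z^\top$. Split off the first columns, as $\mathbf W=[w,\mathbf W_0]$ and $\mathbf Z=[z,\mathbf Z_0]$. Define $\Pi_0$ from $\mathbf W_0,\mathbf Z_0$ in the same way, and let $\Pi_1=\mathrm{Id}-\Pi_0$. Then $\Pi_0$ is independent of $(\mathbf V,w,z)$, and block inversion gives
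$$\Pi=\Pi_0+\frac{\Pi_1wz^\top\Pi_1}{z^\top\Pi_1w}.$$

Let the columns of $O$ be an orthonormal basis for the range of $\mathbf Z_0$, so that $\Pi_0=\mathbf W_0(O^\top\mathbf W_0)^{-1}O^\top$. Given $\mathbf Z_0$, we have $O^\top\mathbf W_0=\sqrt{1-\rho^2}\,(M+G)$ with $\|M\|^2=O_P(n\rho^2)=o_P(d)$. All singular values of $\mathbf W_0$ are $(1+o_P(1))\sqrt n$. So (21) gives $\|\Pi_0\|_F\asymp_P\sqrt{nd}$, and the same holds for $\Pi_1$.

Computing conditional means and variances gives
$$\mathbf V^\top\Pi_0\mathbf V=O_P(\sqrt{nd}),\qquad\mathbf V^\top\Pi_1w,\ \ z^\top\Pi_1\mathbf V=O_P(n\sqrt\rho+\sqrt{nd}).$$
The vector $z$ contains independent Gaussian noise of variance $1-\rho$, and $|\Pi_1w|\asymp_P\sqrt{nd}$. Hence $1/|z^\top\Pi_1w|=O_P(1/\sqrt{nd})$. Altogether,
$$\mathbf V^\top\Pi\mathbf V/n=O_P\big(\sqrt{d/n}+\rho\sqrt{n/d}\big)\to0 .$$
The empirical objective therefore converges to the least-squares objective, whose minimizer is $1/2$. The stated excess loss follows from $Q_{XX}=(2+\lambda)/4$ and $\gamma^*=(1+\lambda)/(2+\lambda)$. ∎
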